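# A short convergence proof for an inexact trust-region SQP-filter method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Walther and Biegler for a trust-region SQP-filter method with inexact constraint Jacobians is proved from three elementary lemmas. Under their assumptions, and unless the method stops or a restoration phase fails, the constraint violation and the criticality measure tend to zero along a convergent subsequence. The filter may be updated infinitely often. The limit is a Fritz John point, and it is a KKT point under the Mangasarian–Fromovitz constraint qualification. Rejected steps are understood to contract the trust region. Two examples show that neither this convention nor a constraint qualification for the KKT conclusion can be omitted.

## 1 Introduction

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^N} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{1}$$

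with smooth functions $f$ and $c=(c_{\mathcal E},c_{\mathcal I})$. Let $A(x)$ be the Jacobian of $c$, with blocks $A^{\mathcal E}(x)$ and $A^{\mathcal I}(x)$, and measure infeasibility by

$$\theta(x):=\max\Big\{0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}c_i(x)\Big\}.$$

At an iterate $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\theta_k=\theta(x_k)$. A trust-region SQP method approximately minimizes a model

$$m_k(x_k+s):=f_k+g_k^\top s+\tfrac12 s^\top H_ks$$

subject to the linearized constraints and $\|s\|\le\Delta_k$.

Forming $A(x_k)$ can be the most expensive part of an iteration. Walther and Biegler [10] therefore proposed a method whose steps satisfy the linearized constraints only approximately. It uses the filter of Fletcher and Leyffer [4] and extends the algorithm of Fletcher, Gould, Leyffer, Toint and Wächter [3]; see also [2, Section 15.5]. Their main result, [10, Theorem 4.15], asserts that a subsequence converges to a first-order critical point unless restoration fails. The only earlier proof known to us is theirs. It rests on twelve lemmas, eight of which are proved by reference to [3].

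We prove the theorem from three lemmas, without using any result of [3] or [10]. The saving comes from two changes.

- *The small parameter is the infeasibility.* The model decrease lemmas of [3, 10] require a small radius, so other radii need separate arguments. However, compatibility forces $\min\{1,\Delta_k\}$ to be much larger than $\theta_k$ when $\theta_k$ is small. This gives one estimate for all radii. It also removes the need for a separate proof that $\theta_k\to0$ when the filter is finite.
- *Only record entries of the filter are examined.* These are the entries with smaller infeasibility than all earlier ones. For them, one acceptance criterion rules out restoration, and the same criterion then bounds the radius from below. The compatibility lemma [10, Lemma 4.10], with its case distinction, is no longer needed.

Several ingredients are borrowed. The estimates (11) and (12), the comparisons of exponents, the filter lemma and the argument for a lower bound on the radius go back to [3, 10]. Record entries were used by Fletcher, Leyffer and Toint [5], for a method that solves its subproblems exactly and resets the radius at each new iterate. Good objective decrease near feasible noncritical points is the organizing principle of Gonzaga, Karas and Vanti [6] and Ribeiro, Karas and Gonzaga [9], whose general theorems take it as a hypothesis on the step. Kiessling, Leyffer and Vanaret [7] streamline the analysis by replacing the filter with a funnel. The algorithms of [5, 6, 7, 9] differ from the one treated here. Our last step, from small projected gradients to approximate multipliers, is familiar from the theory of sequential optimality conditions [1, 8].

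The statement in [10] assumes finitely many filter updates, although its lemmas also treat the infinite case. We cover both cases. Two points in that statement must be made precise. First, a rejected step must contract the radius. Second, no constraint qualification is assumed there, so "first-order critical" cannot mean KKT in general. We prove that infeasibility and the criticality measure vanish along a subsequence, that the limit is a Fritz John point, and that it is a KKT point under a constraint qualification.

Sect. 2 describes the steps and Sect. 3 the algorithm. Sect. 4 contains the proof. Sect. 5 gives counterexamples that justify the two points just mentioned, and Sect. 6 concludes.

## 2 The inexact setting

The definitions and assumptions of this section come from [10]. Norms are Euclidean, constants denoted by $\kappa$ are positive, and $0<\mu<\sigma<1$. A step $s_k=n_k+t_k$ consists of a normal step $n_k$, which approximately satisfies the linearized constraints, and a tangential step $t_k$.

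**Definition 2.1** (Compatibility). *Iteration $k$ is compatible if $n_k$ exists and*

$$\|n_k\|\le\kappa_\Delta\Delta_k\min\{1,\kappa_\mu\Delta_k^\mu\}, \tag{2}$$

*where $\kappa_\Delta\le1$.*

**Assumption 2.2** (Normal Step). *There is a $\delta_n>0$ such that, whenever $\theta_k\le\delta_n$, the normal step exists and*

$$\|n_k\|\le\kappa_{ubn}\theta_k. \tag{3}$$

In a compatible iteration, $t_k$ is chosen with $\|n_k+t_k\|\le\Delta_k$ from the closed convex set

$$T_k:=\big\{t\ \big|\ \|A^{\mathcal E}(x_k)t\|\le\mathrm{err}_k^{\mathcal E},\ \ c_{\mathcal I}(x_k)+A^{\mathcal I}(x_k)(n_k+t)\le\mathrm{err}_k^{\mathcal I}\,e\big\}.$$

Here $e=(1,\dots,1)^\top$, and the two tolerances are nonnegative. The second tolerance covers the error of the normal step, so that $0\in T_k$. Criticality is measured either by

$$\hat\chi_k:=\big|\min\{(g_k+H_kn_k)^\top t\mid t\in T_k,\ \|t\|\le1\}\big| \tag{4}$$

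or, with $P$ denoting orthogonal projection, by

$$\hat\chi_k:=\|x_k-P_{x_k+n_k+T_k}(x_k-g_k)\|. \tag{5}$$

In [10], the last constraint in (4) is printed as $\|t\|=1$. We read it as an inequality, since the measure is meant to vanish when $t=0$ is optimal.

The model is called *good* if $n_k$ satisfies the linearized constraints exactly and both tolerances are zero. In that case $\hat\chi_k$ is the exact criticality measure $\chi_k$.

**Assumption 2.3** (Sufficient Decrease). *Every compatible iteration satisfies*

$$m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_{sdt}\,\hat\chi_k\min\Big\{\frac{\hat\chi_k}{1+\|H_k\|},\Delta_k\Big\}. \tag{6}$$

Inexactness is controlled through the linearized violation

$$\ell_k(s):=\max\Big\{\|c_{\mathcal E}(x_k)+A^{\mathcal E}(x_k)s\|,\ \max_{i\in\mathcal I}\big(c_i(x_k)+\nabla c_i(x_k)^\top s\big)\Big\}.$$

The algorithm tries a step only after it has passed the accuracy test

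$$\ell_k(n_k)\le\kappa_{en}\Delta_k^{1+\mu},\qquad \ell_k(s_k)\le\kappa_{es}\min\{\Delta_k^{1+\mu},\Delta_k^{1+\sigma}\}. \tag{7}$$

## 3 The Inexact Trust-Region SQP-Filter Algorithm

The filter $\mathcal F$ is a collection of pairs $(\theta_j,f_j)$ from earlier iterations. Fix $\gamma_\theta\in(0,1)$.

**Definition 3.1** (Acceptability). *A point $x$ is acceptable for the pair $(\theta_j,f_j)$ if*

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma_\theta\theta_j. \tag{8}$$

*It is acceptable for $\mathcal F$ if it is acceptable for each pair in $\mathcal F$.*

In [10], a pair is deleted when its condition (8) follows from that of a new pair. This does not change the acceptable points, so we keep all pairs.

Denote the predicted and actual reductions by

$$p_k:=m_k(x_k)-m_k(x_k+s_k),\qquad a_k:=f_k-f(x_k+s_k).$$

With a fixed $\psi>1/(1+\mu)$, the *switching condition* is

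$$p_k\ge\kappa_\theta\theta_k^\psi. \tag{9}$$

**Algorithm I** (Walther and Biegler [10])

Fix $0<\gamma_0<\gamma_1<1\le\gamma_2$, $0<\eta_1\le\eta_2<1$ and $\varepsilon_c>0$. Start from $x_0$, $\Delta_0>0$ and $\mathcal F=\emptyset$. Iteration $k$ consists of Step 1 and exactly one of Steps 2–4.

1. **Model and step.** At a new iterate, make the model good if $\hat\chi_k<\varepsilon_c$, and stop if $\theta_k=\hat\chi_k=0$. Attempt to compute $n_k$ and $t_k$. Improve the model and recompute until either the iteration is compatible and (7) holds, or the model is good and the iteration is incompatible.

2. **Restoration.** If the iteration is incompatible, add $(\theta_k,f_k)$ to $\mathcal F$. Find $x_{k+1}$, acceptable for $\mathcal F$, and $\Delta_{k+1}>0$ such that iteration $k+1$ is compatible.

3. **Rejection.** In a compatible iteration, reject the step if $x_k+s_k$ is not acceptable for $\mathcal F\cup\{(\theta_k,f_k)\}$, or if (9) holds and $a_k<\eta_1p_k$. Then set $x_{k+1}=x_k$ and take $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.

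4. **Acceptance.** Otherwise set $x_{k+1}=x_k+s_k$.
   - If (9) holds, take $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ when $a_k\ge\eta_2p_k$, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k]$ when $a_k<\eta_2p_k$.
   - If (9) fails, add $(\theta_k,f_k)$ to $\mathcal F$ and take any $\Delta_{k+1}>0$.

Step 1 is finite because the improvement procedure of [10] is required to reach a good model after finitely many calls. Quantities with index $k$ always denote the values at the end of Step 1. The radius in the last case of Step 4 is not specified in [10], so we allow every choice. The parameter range printed there includes $\gamma_1=1$, which must be excluded (Sect. 5.2).

As in [3, 10], restoration is left to an unspecified solver for $\min_x\theta(x)$. This solver is assumed either to meet the requirements of Step 2 or to converge to an infeasible first-order critical point of $\theta$. In the second case we say that *restoration fails*.

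## 4 Convergence analysis

**Definition 4.1** (Index Sets). *Let $\mathcal R$ be the set of restoration iterations, and let $\mathcal Z\supseteq\mathcal R$ be the set of iterations that add a pair to the filter.*

By Step 2, $\mathcal R$ contains no two consecutive indices. By Steps 3 and 4,

$$\Delta_{k+1}\ge\gamma_0\Delta_k\qquad\text{for }k\notin\mathcal Z. \tag{10}$$

**Assumption 4.2** (Smoothness and Boundedness).

- AS1: *$f$ and $c$ are of class $C^2$.*
- AS2: *$1+\|H_k\|\le\kappa_{ubh}$ for all $k$.*
- AS3: *All iterates lie in a compact set $X$.*

In the three lemmas below, Assumptions 2.2, 2.3 and 4.2 are in force and the algorithm performs infinitely many iterations.

Put $D_k:=\min\{1,\Delta_k\}$. There is a constant $\kappa$ such that every $k\notin\mathcal R$ satisfies

$$\theta_k\le\kappa D_k^{1+\mu}, \tag{11}$$

$$\theta(x_k+s_k)\le\kappa\Delta_k^{1+\sigma}\quad\text{and}\quad|a_k-p_k|\le\kappa\Delta_k^2\qquad\text{if }\Delta_k\le1. \tag{12}$$

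Indeed, $\theta_k$ is bounded, and $\theta_k\le\ell_k(n_k)+\|A(x_k)\|\,\|n_k\|=O(\Delta_k^{1+\mu})$ by (2) and (7). This gives (11). The second derivatives of $f$ and $c$ are bounded within distance $1$ of $X$. For $\Delta_k\le1$, Taylor's theorem and AS2 therefore give $\theta(x_k+s_k)\le\ell_k(s_k)+O(\Delta_k^2)$ and $a_k-p_k=O(\Delta_k^2)$. Now (12) follows from (7) and $\sigma<1$.

**Lemma 4.3** (Filter Entries). *Every $j\in\mathcal Z$ has $\theta_j>0$. If $\mathcal Z$ is infinite, then $\theta_j\to0$ along $\mathcal Z$.*

**Proof:** If $\theta_j=0$, then $n_j=0$ by (3), so iteration $j$ is compatible. By (6) we have $p_j\ge0$, which is (9). Hence $j\notin\mathcal Z$.

Fix $\tau>0$ and consider the indices $j\in\mathcal Z$ with $\theta_j\ge\tau$. Every iterate after $x_j$ is acceptable for $(\theta_j,f_j)$. By (8), any two of these pairs thus differ by at least $\gamma_\theta\tau$ in some coordinate. They lie in a bounded subset of the plane, so there are only finitely many. □

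**Lemma 4.4** (Progress Near Feasibility). *Suppose that, for some $\varepsilon>0$ and $k_0$,*

$$\theta_k+\hat\chi_k\ge2\varepsilon\qquad\text{for all }k\ge k_0,\ k\notin\mathcal R. \tag{13}$$

*Then there are $\kappa_p,\delta,\bar\Delta>0$ such that the following holds for these $k$.*

(a) *If $\theta_k\le\delta$, then $p_k\ge\kappa_pD_k$ and (9) holds.*

(b) *If $\Delta_k\le\bar\Delta$ and $\theta(x_k+s_k)\le(1-\gamma_\theta)\theta_j$ for all $j\in\mathcal Z$ with $j<k$, then the step is accepted and $\Delta_{k+1}\ge\Delta_k$.*

**Proof:** Let $\theta_k\le\min\{\varepsilon,\delta_n\}$, so that $\hat\chi_k\ge\varepsilon$. By (6), the tangential step lowers the model by at least $2\kappa_pD_k$, where

$$\kappa_p:=\tfrac12\kappa_{sdt}\,\varepsilon\min\{1,\varepsilon/\kappa_{ubh}\}.$$

By (3) and the boundedness of $g_k$ and $H_k$, the normal step changes the model by at most $\kappa_n\theta_k$ for a constant $\kappa_n$. Thus $p_k\ge2\kappa_pD_k-\kappa_n\theta_k$.

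Both $1$ and $\psi$ exceed $1/(1+\mu)$. We can therefore choose $\delta\in(0,\min\{\varepsilon,\delta_n\}]$ with

$$\max\{\kappa_nz,\ \gamma_\theta z/\eta_2,\ \kappa_\theta z^\psi\}\le\kappa_p(z/\kappa)^{1/(1+\mu)}\qquad\text{for }0\le z\le\delta.$$

At $z=\theta_k$, the right-hand side is at most $\kappa_pD_k$ by (11). Hence $\theta_k\le\delta$ implies

$$p_k\ge\kappa_pD_k\ge\max\{\gamma_\theta\theta_k/\eta_2,\ \kappa_\theta\theta_k^\psi\}, \tag{14}$$

which proves (a).

For (b), take $\bar\Delta:=\min\{1,\ \delta/\kappa,\ (1-\eta_2)\kappa_p/\kappa\}$. If $\Delta_k\le\bar\Delta$, then $\theta_k\le\delta$ by (11), and (12) and (14) give $|a_k-p_k|\le(1-\eta_2)p_k$. Therefore

$$a_k\ge\eta_2p_k\ge\gamma_\theta\theta_k.$$

So $x_k+s_k$ is acceptable for $(\theta_k,f_k)$, and it is acceptable for $\mathcal F$ by hypothesis. Since (9) holds and $a_k\ge\eta_2p_k$, the step is accepted and the radius is not reduced. □

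**Lemma 4.5** (Limit of Infeasibility and Criticality). *One has*

$$\liminf_{k\to\infty,\ k\notin\mathcal R}\,(\theta_k+\hat\chi_k)=0.$$

**Proof:** Infinitely many indices lie outside $\mathcal R$. If the assertion is false, then (13) holds and Lemma 4.4 applies.

*Suppose that $\mathcal Z$ is infinite.* By Lemmas 4.3 and 4.4(a), all large members of $\mathcal Z$ belong to $\mathcal R$. Call $k\in\mathcal Z$ a *record* if $\theta_k<\theta_j$ for all earlier $j\in\mathcal Z$. By Lemma 4.3 there are infinitely many records, and we let $k\to\infty$ through them. Since iteration $k$ is incompatible, (3) gives

$$\kappa_\Delta\Delta_k\min\{1,\kappa_\mu\Delta_k^\mu\}<\|n_k\|\le\kappa_{ubn}\theta_k\to0.$$

Hence $\Delta_k\to0$ and $\Delta_k^{1+\mu}=O(\theta_k)$. The index $k-1$ is not in $\mathcal R$ and, being large, is not in $\mathcal Z$ either. Thus $\Delta_{k-1}\le\Delta_k/\gamma_0$ by (10). Using (12) and $\sigma>\mu$, we obtain

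$$\theta(x_{k-1}+s_{k-1})=O(\Delta_k^{1+\sigma})=o(\theta_k).$$

For a large record $k$ we therefore have $\Delta_{k-1}\le\bar\Delta$ and $\theta(x_{k-1}+s_{k-1})\le(1-\gamma_\theta)\theta_k$. Because $k$ is a record, Lemma 4.4(b) applies to iteration $k-1$ and yields $x_k=x_{k-1}+s_{k-1}$. Then $\theta_k\le(1-\gamma_\theta)\theta_k$, which contradicts $\theta_k>0$.

*Suppose that $\mathcal Z$ is finite.* Choose $k_1\ge k_0$ larger than all its members, and consider only $k\ge k_1$. The finitely many $\theta_j$ with $j\in\mathcal Z$ are positive. By (12) and Lemma 4.4(b), there is thus a $\Delta'>0$ such that $\Delta_k\le\Delta'$ implies $\Delta_{k+1}\ge\Delta_k$. Together with (10), this gives by induction

$$D_k\ge d:=\min\{1,\Delta_{k_1},\gamma_0\Delta'\}>0.$$

An unending run of rejections would drive the radius to zero, so infinitely many steps are accepted. Each of them satisfies (9), because $k\notin\mathcal Z$. Using Lemma 4.4(a) if $\theta_k\le\delta$, and (9) if $\theta_k>\delta$, we find for each accepted step

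$$f_k-f_{k+1}\ge\eta_1p_k\ge\eta_1\min\{\kappa_pd,\ \kappa_\theta\delta^\psi\}>0.$$

Rejections leave $f_k$ unchanged. Hence $f_k\to-\infty$, which is impossible on $X$. □

To state the theorem, let $\Lambda(x_*)$ be the cone of multipliers at a feasible point $x_*$:

$$\Lambda(x_*):=\{\lambda\mid\lambda_i\ge0\text{ and }\lambda_ic_i(x_*)=0\text{ for all }i\in\mathcal I\}.$$

The point $x_*$ is a *Fritz John point* if $\alpha\nabla f(x_*)+A(x_*)^\top\lambda=0$ for some nonzero $(\alpha,\lambda)\in[0,\infty)\times\Lambda(x_*)$. It is a *KKT point* if one can take $\alpha=1$. The Mangasarian–Fromovitz constraint qualification (MFCQ), in its dual form, says that $\lambda\in\Lambda(x_*)$ and $A(x_*)^\top\lambda=0$ imply $\lambda=0$.

**Theorem 4.6** (Convergence to a First-order Critical Point). *Apply Algorithm I to (1) under Assumptions 2.2, 2.3 and 4.2, and suppose that it does not stop in Step 1. Then either restoration fails, or there is a subsequence of compatible iterations along which*

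$$x_k\to x_*,\qquad\theta_k\to0,\qquad\hat\chi_k\to0. \tag{15}$$

*In the second case $x_*$ is feasible, and there are $\lambda_k\in\Lambda(x_*)$ such that, along this subsequence,*

$$\nabla f(x_k)+A(x_k)^\top\lambda_k\to0. \tag{16}$$

*In particular, $x_*$ is a Fritz John point. It is a KKT point if MFCQ holds at $x_*$ or if the constraints are affine.*

**Proof:** Suppose that restoration never fails. Lemma 4.5 and AS3 give (15), and all limits below are taken along that subsequence. By continuity $\theta(x_*)=0$, and $n_k\to0$ by (3).

It remains to express $\hat\chi_k\to0$ in terms of multipliers. Put $v_k:=g_k+H_kn_k$ for the measure (4), and $v_k:=g_k+n_k$ for the measure (5). In both cases $v_k-g_k\to0$. Let $u_k:=P_{T_k}(-v_k)$. For (5), we have $\hat\chi_k=\|n_k+u_k\|$. For (4), we have

$$\|u_k\|^2\le-v_k^\top u_k\le\hat\chi_k\max\{1,\|u_k\|\}.$$

Here the first inequality is the projection inequality at $0\in T_k$, and the second holds because $u_k/\max\{1,\|u_k\|\}$ is admissible in (4). For either measure, it follows that $u_k\to0$.

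The vector $u_k$ also minimizes $\frac12\|t+v_k\|^2$ over the polyhedral subset of $T_k$ given by

$$A^{\mathcal E}(x_k)t=A^{\mathcal E}(x_k)u_k,\qquad c_{\mathcal I}(x_k)+A^{\mathcal I}(x_k)(n_k+t)\le\mathrm{err}_k^{\mathcal I}\,e.$$

These constraints are linear, so Lagrange multipliers $\lambda_k$ exist with $v_k+u_k+A(x_k)^\top\lambda_k=0$. If $i\in\mathcal I$ and $c_i(x_*)<0$, then the $i$th inequality is strict at $u_k$ for large $k$, and its multiplier vanishes. After discarding finitely many indices, we thus have $\lambda_k\in\Lambda(x_*)$, and (16) follows.

Any limit point $(\alpha,\lambda)$ of the unit vectors $(1,\lambda_k)/\|(1,\lambda_k)\|$ satisfies the Fritz John conditions, and MFCQ excludes $\alpha=0$. If the constraints are affine, then $A$ is constant and the finitely generated cone $A^\top\Lambda(x_*)$ is closed. By (16) it contains $-\nabla f(x_*)$. □

**Remark 4.7** (Relation to the Original Statement). In [10] the model is taken to be good whenever $\hat\chi_k<\varepsilon_c$. Then (15) also gives $\chi_k\to0$ for the exact measure, which is the limit established there. Moreover, $0\in T_k$ then holds automatically at the only place where we used it. The last line of the proof in [10] passes from $\chi_k\to0$ to $\chi(x_*)=0$. Any additional hypothesis that justifies this passage applies equally to our subsequence. Without one, the passage can fail, as the next section shows.

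## 5 Two Examples

Both examples have one variable and one inequality constraint. They use good models and $H_k=0$. All iterates are feasible, so $n_k=0$ and the filter stays empty. Assumptions 2.2, 2.3 and 4.2 hold with any $\kappa_{sdt}\le1$, and the measures (4) and (5) agree at the iterates.

### 5.1 The KKT Conclusion Needs a Constraint Qualification

Minimize $f(x)=x$ subject to $-x^2\le0$, with $x_0=1$ and $\Delta_0=1$. For $0<x_k\le1$, the linearized constraint is $t\ge-x_k/2$. The exact subproblem solution is $s_k=-x_k/2$, and

$$a_k=p_k=\chi_k=x_k/2.$$

Every step is accepted, and the radius may be kept equal to $1$. Hence $x_k=2^{-k}\to0$ and $\chi_k\to0$. At $x_*=0$ the constraint gradient vanishes, while $f'(0)=1$. The only limit point is therefore a Fritz John point but not a KKT point, and the exact criticality measure there equals $1$.

### 5.2 Rejections Must Contract the Radius

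Minimize $f(x)=x^2$ subject to $x-2\le0$, with $x_0=1$ and $\Delta_0=2$. The exact subproblem solution $s_0=-2$ has $p_0=4$ and $a_0=0$, so it is rejected. If $\gamma_1=1$ were allowed, the radius could remain equal to $2$. The same step would then be rejected forever at a point that is not critical.

## 6 Conclusions

Under the assumptions of Sect. 2 and Sect. 4, convergence of the method follows from the single estimate (14). If no subsequence approaches criticality, this estimate holds near feasibility for every radius. Infinitely many filter updates then lead to a contradiction at a record entry, and finitely many force the objective to be unbounded below. In these two arguments inexactness enters only through (11) and (12), so they apply to any computation of the step that satisfies these bounds together with (3) and (6).

## References

[1] R. Andreani, G. Haeser, and J.M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 60(5):627–641, 2011.

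[2] A.R. Conn, N.I.M. Gould, and Ph.L. Toint. *Trust-Region Methods.* SIAM, 2000.

[3] R. Fletcher, N.I.M. Gould, S. Leyffer, Ph.L. Toint, and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J. Optim.*, 13(3):635–659, 2002.

[4] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.*, 91:239–269, 2002.

[5] R. Fletcher, S. Leyffer, and Ph.L. Toint. On the global convergence of a filter-SQP algorithm. *SIAM J. Optim.*, 13(1):44–59, 2002.

[6] C.C. Gonzaga, E. Karas, and M. Vanti. A globally convergent filter method for nonlinear programming. *SIAM J. Optim.*, 14(3):646–669, 2003.

[7] D. Kiessling, S. Leyffer, and C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.

[8] J.M. Martínez and B.F. Svaiter. A practical optimality condition without constraint qualifications for nonlinear programming. *J. Optim. Theory Appl.*, 118:117–133, 2003.

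[9] A.A. Ribeiro, E.W. Karas, and C.C. Gonzaga. Global convergence of filter methods for nonlinear programming. *SIAM J. Optim.*, 19(3):1231–1249, 2008.

[10] A. Walther and L. Biegler. On an inexact trust-region SQP-filter method for constrained nonlinear optimization. Preprint, October 14, 2014. Statement numbers refer to this version.
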